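# SHARP RATES IN THE SAMPLE PATH LOWER BOUND FOR MARKOV CONTROL PROCESSES WITH STRICTLY UNBOUNDED COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov control process on Borel spaces with a weakly continuous transition law and a nonnegative, lower semicontinuous, strictly unbounded cost. Vega-Amaya proved that its minimum average cost $j^*$, if finite, is the limit of discounted programs and is an almost sure lower bound for the sample path average cost. We determine, in the worst case over models, the rate in the second statement that follows from a given rate in the first. For every positive monotone bound, tending to zero, on the error of the discounted programs with *truncated* costs, we give an explicit function $\psi$ such that the $n$-stage cost $S_n$ satisfies $\limsup (nj^*-S_n)/\psi(n)\le 1$ almost surely under every policy, and we construct a model in which equality holds. For bounded costs, an error of order $(1-\alpha)^\beta$ gives the rate $(\log\log n/n)^{\beta/(1+\beta)}$. When $\beta<1$ this rate can be attained by a positive Harris recurrent optimal policy. We also find the best exponential rate for the lower tail and, for a fixed truncation level, the best bound on the expected cost at every horizon. Without truncation no rate follows, even when the discounted programs have no error for $\alpha\ge1/2$.

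## 1. Introduction

We ask how far the cost actually paid in a Markov control process can fall below its optimal long-run rate. The setting is that of Vega-Amaya (1999): Borel spaces, a weakly continuous transition law, and a nonnegative, lower semicontinuous, strictly unbounded cost. Let $S_n$ be the cost of the first $n$ stages. Let $j^*<\infty$ and $m_\alpha$ be the least expected average cost and the least $\alpha$-discounted cost, both taken over all policies *and all initial distributions*. That paper proves that, under every policy,

$$\liminf_{n\to\infty}S_n/n\ge j^*\quad\text{almost surely},\tag{1}$$

and, by a separate argument, that

$$\lim_{\alpha\to1^-}(1-\alpha)m_\alpha=j^*.\tag{2}$$

Related pathwise results are due to Lasserre (1999). Yu (2020) obtained (1) and (2) for countable action spaces, with a majorization condition in place of continuity. The proofs of (1) and (2) rest on compactness and give no rate.

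Finer information on $S_n$ is available for finite models [Mandl (1974), Sayedana *et al.* (2024)] and under $V$-uniform ergodicity [Hernández-Lerma *et al.* (1999)], where a solution of the Poisson or optimality equation supplies a martingale. For uncontrolled stationary processes, that equation can be replaced by bounds on the norms of resolvents or conditional expectations [Maxwell and Woodroofe (2000), Peligrad *et al.* (2007); see also Zhu (2026)]. Neither tool is available here. There is no recurrence hypothesis, and $m_\alpha$ bounds the discounted costs from one side only.

We show that a rate in (2), for truncated costs, nevertheless yields a rate in (1), and we construct examples showing that the result cannot be improved. For instance, suppose that the one-step cost is at most $j^*+b$ and that $(1-\alpha)m_\alpha\ge j^*-K(1-\alpha)^\beta$ for all $\alpha$, where $b,K,\beta>0$. Then, under every policy,

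$$\limsup_{n\to\infty}\frac{nj^*-S_n}{n^{1/(1+\beta)}(\log\log n)^{\beta/(1+\beta)}}\le(1+\beta)K^{1/(1+\beta)}\Big(\frac b\beta\Big)^{\beta/(1+\beta)}\quad\text{almost surely},\tag{3}$$

and some model satisfying these hypotheses gives equality. Theorem 3.3 proves such a law, with the exact constant, for every monotone error bound and every nondecreasing choice of truncation levels. No regular variation is needed, and every model of the above kind with $j^*>0$ is covered [Proposition 3.2].

For $\beta<1$ and $K\le j^*$, equality in (3) can occur along a positive Harris recurrent optimal policy [Theorem 3.5]. For unbounded costs the truncation cannot be dropped [Theorem 3.6]. We also solve the corresponding extremal problems for the decay of the lower tail [Theorem 3.7] and, with a fixed truncation level, for the expected $n$-stage cost [Theorem 3.8]. Sharpness always refers to the worst model with the given error bound. A particular model may deviate less.

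Several ingredients are borrowed. That a uniformly bounded potential gives exponential moments is the idea of Khas'minskii (1959), and Lemma 5.3 is a centered, discounted relative of his lemma. Obtaining iterated logarithm bounds from crossing inequalities on geometric scales is standard [see Howard *et al.* (2021)]. Our normalization without regularity conditions is in the spirit of Klass (1976), who treats independent summands. The fluctuations in Example D are of the kind known for totally skewed stable laws [Mijnheer (1975)].

Section 2 recalls the model, and Section 3 states the results. The examples for the pathwise results are in Section 4. The matching bounds are proved in Section 5, and the expected cost is treated in Section 6.

We write $u\wedge v:=\min(u,v)$, $u^\pm:=\max(\pm u,0)$ and $\operatorname{LL}u:=\log\log\max(u,e^e)$. The symbol $\sim$ means that a ratio tends to $1$.

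## 2. The Markov model

Let $(\mathbf X,\mathbf A,\{A(x)\},Q,C)$ be a Markov control model as in Hernández-Lerma and Lasserre (1996). Thus $\mathbf X$ and $\mathbf A$ are Borel spaces and $\mathbf K:=\{(x,a):a\in A(x)\}$ is a Borel set. The transition law $Q$ is a stochastic kernel on $\mathbf X$ given $\mathbf K$, and $C$ is a real measurable function on $\mathbf K$.

Policies may be randomized and history dependent. A policy $\delta$ and an initial distribution $\nu$ determine the law $P_\nu^\delta$ of the state-action process $\{(x_t,a_t)\}$. We put $\mathcal F_t:=\sigma(x_0,a_0,\dots,x_t,a_t)$. The model is *uncontrolled* if $\mathbf A$ is a single point. In that case we omit actions and policies from the notation.

Define

$$S_n:=\sum_{t=0}^{n-1}C(x_t,a_t),\qquad j^*:=\inf_{\nu,\delta}\limsup_{n\to\infty}\frac1nE_\nu^\delta S_n,\qquad m_\alpha:=\inf_{\nu,\delta}E_\nu^\delta\sum_{t=0}^\infty\alpha^tC(x_t,a_t).$$

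**Assumption 2.1.** (a) The cost $C$ is lower semicontinuous and $C\ge0$.

(b) There are compact sets $\mathbf K_n\uparrow\mathbf K$ for which $c_n:=\inf_{\mathbf K\setminus\mathbf K_n}C\to\infty$, where $\inf\emptyset=\infty$.

(c) The kernel $Q$ is weakly continuous.

(d) $j^*<\infty$.

Part (b) is automatic when $\mathbf K$ is compact. The following result is contained in Theorems 3.4 and 3.6(a) of Vega-Amaya (1999).

**Theorem 2.2.** *Under Assumption* 2.1, *statement* (1) *holds for all $\delta$ and $\nu$, and* (2) *holds. Some randomized stationary policy has an invariant probability measure under which the mean one-step cost is $j^*$. In particular, $(1-\alpha)m_\alpha\le j^*$ for all $\alpha\in(0,1)$.*

In view of (1), a policy is *sample path average cost optimal* (SPAC-optimal) when $S_n/n\to j^*$ almost surely under that policy, for every initial distribution.

## 3. Sample path cost and discounted programs

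The object of study is the *saving*

$$D_n:=nj^*-S_n.$$

Statement (1) says that $D_n^+=o(n)$ almost surely. If $j^*=0$ then $D_n\le0$, so only the case $j^*>0$ is of interest. For $M>0$, the value of the *truncated discounted program* is

$$m_\alpha(M):=\inf_{\nu,\delta}E_\nu^\delta\sum_{t=0}^\infty\alpha^t\,[C(x_t,a_t)\wedge M].$$

**Definition 3.1.** A *profile* $(j,I,M,d)$ consists of:

(a) a number $j>0$ and a set $I\subset(0,1)$ with $\sup I=1$;

(b) a nondecreasing function $M:I\to(j,\infty)$;

(c) a nonincreasing function $d:I\to(0,\infty)$ with $d(\alpha)\to0$ as $\alpha\to1$.

A model *has this profile* if it satisfies Assumption 2.1, $j^*=j$, and

$$(1-\alpha)\,m_\alpha(M(\alpha))\ge j-d(\alpha)\qquad\forall\alpha\in I.\tag{4}$$

If $M$ is constant and $C\le M$, then (4) is just a rate of convergence in (2). Having a profile is not an additional hypothesis.

**Proposition 3.2.** *Every model that satisfies Assumption* 2.1 *and has $j^*>0$ has a profile.*

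Given a profile, put

$$H(\alpha):=\frac{M(\alpha)-j}{1-\alpha},\qquad B(\alpha):=\frac{M(\alpha)-j+d(\alpha)}{1-\alpha},$$

$$\psi(t):=\inf_{\alpha\in I}\,[\,t\,d(\alpha)+H(\alpha)\operatorname{LL}H(\alpha)\,],\qquad t>0.\tag{5}$$

The function $H$ increases to infinity, and $B(\alpha)\sim H(\alpha)$ as $\alpha\to1$. By monotonicity, $\psi(t)\ge td(\alpha)\wedge H(\alpha)$ for every $\alpha\in I$. Together with (5) this shows that

$$\psi\text{ is positive, concave and nondecreasing,}\qquad\psi(t)\to\infty,\qquad\psi(t)/t\to0\quad(t\to\infty).\tag{6}$$

Our main result is that $\psi$ is the exact worst-case size of the saving.

**Theorem 3.3.** *Fix a profile.*

(a) *In every model with this profile, for all $\delta$ and $\nu$,*

$$\limsup_{n\to\infty}D_n/\psi(n)\le1\qquad P_\nu^\delta\text{-almost surely}.$$

(b) *There are an uncontrolled model with this profile, having countably many states and a continuous cost, and a state $x$ such that*

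$$\limsup_{n\to\infty}D_n/\psi(n)=1\qquad P_x\text{-almost surely}.$$

*If $M$ is constant, this model has a compact state space and $C\le M$.*

**Remark 3.4.** For $j,b,K,\beta>0$ and $\rho\ge0$, consider the profile

$$I=(0,1),\qquad M(\alpha)=j+b(1-\alpha)^{-\rho},\qquad d(\alpha)=K(1-\alpha)^\beta.\tag{7}$$

Put $\sigma:=\beta/(1+\rho)$, so that $d=K(b/H)^\sigma$. For large $t$, only the values $t^{1/(2+2\sigma)}\le H\le t$ matter in (5), and $\operatorname{LL}H\sim\operatorname{LL}t$ uniformly on that range. Minimizing $tK(b/H)^\sigma+H\operatorname{LL}t$ gives

$$\psi(t)\sim(1+\sigma)(Kt)^{1/(1+\sigma)}\Big(\frac{b\operatorname{LL}t}\sigma\Big)^{\sigma/(1+\sigma)}.\tag{8}$$

The case $\rho=0$ yields (3).

The chain used for Theorem 3.3(b) runs through transient states. The next result shows that, for $\beta<1$, the bound (3) is not improved by positive Harris recurrence of an optimal policy. This is the hypothesis under which Vega-Amaya (1999) obtains SPAC-optimality.

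**Theorem 3.5.** *Let $0<\beta<1$, $0<K\le j$ and $b>0$. There is a model satisfying Assumption* 2.1, *with $\mathbf K$ compact, $C$ continuous, $C\le j+b$ and $j^*=j$, such that*

$$(1-\alpha)m_\alpha=j-K(1-\alpha)^\beta\qquad\forall\alpha\in(0,1).\tag{9}$$

*This model has a deterministic stationary, positive Harris recurrent, SPAC-optimal policy under which* (3) *is an almost sure equality for every initial distribution.*

For a stationary ergodic chain, a two-sided bound of order $n^{1-\beta}$ on the $L^2$ norm of $E_xD_n$ gives the central limit theorem as soon as $\beta>1/2$ [Maxwell and Woodroofe (2000)]. The one-sided condition (9) allows savings of order larger than $n^{1/(1+\beta)}$, and this exponent exceeds $1/2$ for every $\beta<1$.

When the cost is unbounded, the untruncated values $m_\alpha$ give no rate in (1).

**Theorem 3.6.** *Let $j>0$, and let $\phi(n)>0$ satisfy $\phi(n)=o(n)$. There is an uncontrolled model satisfying Assumption* 2.1 *such that $(1-\alpha)m_\alpha=j^*=j$ for all $\alpha\in[1/2,1)$, while $\limsup_nD_n/\phi(n)=\infty$ almost surely from some initial state.*

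We turn to the probability of a saving of linear size. For $0<\varepsilon\le j$ put

$$\kappa(\varepsilon):=\sup_{\alpha\in I}\frac{\varepsilon-d(\alpha)}{\alpha B(\alpha)}>0.$$

**Theorem 3.7.** *Fix a profile and $0<\varepsilon\le j$.*

(a) *In every model with this profile,*

$$\limsup_{N\to\infty}\Big(\sup_{\nu,\delta}P_\nu^\delta[D_n\ge n\varepsilon\text{ for some }n\ge N]\Big)^{1/N}\le(1-\kappa(\varepsilon))^+.$$

(b) *If $\kappa(\varepsilon)<1$, there are an uncontrolled three-state model with this profile and a state $x$ such that $P_x[D_n\ge n\varepsilon]\ge(1-\kappa(\varepsilon))^{n-1}$ for all $n\ge1$.*

By Proposition 3.2, Assumption 2.1 alone therefore makes (1) exponentially fast, uniformly over policies and initial distributions.

Finally, let $J_n^*:=\inf_{\nu,\delta}E_\nu^\delta S_n$. For a profile with constant $M$, define $s_0(\alpha):=B(\alpha)$ and, for $k\ge1$,

$$e_k:=j\wedge\inf_{\alpha\in I}[d(\alpha)+\alpha s_{k-1}(\alpha)],\qquad s_k(\alpha):=d(\alpha)+\alpha s_{k-1}(\alpha)-e_k.\tag{10}$$

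**Theorem 3.8.** *Fix a profile with constant $M=j+b$.*

(a) *In every model with this profile,*

$$nj^*-J_n^*\le e_1+\dots+e_n\qquad\forall n\ge1.$$

*Equality holds for all $n$ in a single deterministic, uncontrolled model with this profile, which has a compact state space and a continuous cost $C\le M$.*

(b) *For the profile* (7) *with $\rho=0$, the sums $e_1+\dots+e_n$ are bounded if $\beta>1$, and*

$$e_1+\dots+e_n\sim\begin{cases}\dfrac{K\beta^\beta}{1-\beta}\,n^{1-\beta}(\log n)^\beta&\text{if }\beta<1,\\[2mm]\dfrac K2(\log n)^2&\text{if }\beta=1.\end{cases}$$

This is a one-sided Tauberian theorem with remainder. As in the qualitative theorem of Lehrer and Sorin (1992), uniformity in the initial state is what makes it work.

To compare the results, suppose that $C\le j^*+b$ and $m_\alpha\ge j^*/(1-\alpha)-K$ for all $\alpha$, so that no policy has an expected discounted saving above $K$. Then the expected saving in $n$ stages is at most $(K/2+o(1))(\log n)^2$, and the actual saving is almost surely at most $(2+o(1))\sqrt{bKn\log\log n}$. Neither constant can be lowered.

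## 4. Examples

This section proves Theorems 3.7(b), 3.3(b), 3.6 and 3.5, in that order. Two of the proofs quote Theorem 3.3(a), whose proof in Section 5 does not depend on this section. We begin with two lemmas.

**Lemma 4.1.** *Fix a profile. Suppose that an uncontrolled model satisfies Assumption* 2.1(a)–(c) *and has an absorbing state of cost $j$. Suppose also that for each $\alpha\in I$ there is a bounded measurable $h\ge0$ with*

$$C(x)\wedge M(\alpha)-j+d(\alpha)+\alpha\int h(y)\,Q(dy\,|\,x)\ge h(x)\qquad\forall x\in\mathbf X.\tag{11}$$

*Then the model has the profile.*

*Proof.* Iteration of (11) gives $E_x\sum_t\alpha^t[C(x_t)\wedge M(\alpha)-j+d(\alpha)]\ge h(x)\ge0$, which is (4). The absorbing state shows that $j^*\le j$. Then (2) and (4) give $j^*\ge j$. ∎

The second lemma is a known variant of the Borel–Cantelli lemma [cf. Baum *et al.* (1971)].

**Lemma 4.2.** *Let $E_k$ be independent events with $\sum P(E_k)=\infty$. Let $F_k$ be events such that $P(F_k)\to1$ and $F_k$ is independent of $\sigma(E_k,E_{k+1},\dots)$. Then, almost surely, $E_k\cap F_k$ occurs for infinitely many $k$.*

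*Proof.* Decomposing according to the last $k\in[m,N]$ for which $E_k$ occurs, we get

$$P\Big(\bigcup_{k=m}^N(E_k\cap F_k)\Big)\ge\inf_{k\ge m}P(F_k)\cdot P\Big(\bigcup_{k=m}^NE_k\Big).$$

Let $N\to\infty$ and then $m\to\infty$. ∎

**Example A.** Let $\kappa:=\kappa(\varepsilon)<1$. There are three states $u,v,o$, with costs $j-\varepsilon$, $M_0$ and $j$. The states $v$ and $o$ are absorbing. From $u$ the chain moves to $v$ with probability $\kappa$ and otherwise stays.

If $M$ is bounded, take $M_0:=\sup M$. Otherwise fix $\alpha_0\in I$ and take $M_0\ge M(\alpha_0)$ so large that $\kappa\alpha_0(M_0-j)\ge\varepsilon$.

*Proof of Theorem* 3.7(b). Given $\alpha\in I$, put

$$h(v):=\frac{M_0\wedge M(\alpha)-j+d(\alpha)}{1-\alpha},\qquad h(u)=h(o):=0.$$

Then (11) holds at $v$ and $o$, and at $u$ it reads $\alpha\kappa h(v)\ge\varepsilon-d(\alpha)$. If $M(\alpha)\le M_0$, then $h(v)=B(\alpha)$ and this follows from the definition of $\kappa$. If $M(\alpha)>M_0$, then $\alpha>\alpha_0$ and it follows from the choice of $M_0$. So the model has the profile. Started at $u$, it spends its first $n$ stages there with probability $(1-\kappa)^{n-1}$, and in that case $D_n=n\varepsilon$. ∎

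**Example B.** We now alternate long periods that are slightly cheap with periods that are expensive. Each expensive period will be large enough for the discounted programs to treat it as permanent, yet small compared with the saving from an unusually long cheap period.

Let $j>0$, and let $\psi$ be any function satisfying (6). For large $k$ choose $t_k$ with $\psi(t_k)=e^k$, and put $r_k:=e^k/t_k$. Since $\psi(t)/t$ is nonincreasing and tends to zero,

$$t_{k+1}\ge e\,t_k,\qquad r_k\to0.\tag{12}$$

Let $q_k,w_k,L_k$ be positive numbers, with $L_k\ge1$ for large $k$, such that

$$q_k\sim\frac{\log k}{t_k},\qquad w_kL_k=o(e^k),\qquad w_k\to w\in(0,\infty],\qquad L_k\to\infty\ \text{ if }w<\infty.\tag{13}$$

Fix $k_0\ge3$ such that these numbers are defined and satisfy $r_k<j$, $q_k<1$ and $L_k\ge1$ for $k\ge k_0$. The state space is the closed subset of $\mathbb R^2$ formed by

$$u_k:=(1/k,\,j-r_k),\qquad v_k:=(1/k,\,j+w_k)\quad(k\ge k_0),\qquad u_\infty:=(0,j),$$

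together with $v_\infty:=(0,j+w)$ if $w<\infty$. The cost of a state is its second coordinate.

From $u_k$ the chain moves to $v_k$ with probability $q_k$. From $v_k$ it moves to $u_{k+1}$ with probability $1/L_k$. Otherwise it stays where it is. The states $u_\infty$ and $v_\infty$ are absorbing.

The cost is nonnegative and continuous, with compact sublevel sets. The only nonisolated states are $u_\infty$ and $v_\infty$. The kernel is weakly continuous at these states because $q_k\to0$, and because $L_k\to\infty$ when $v_\infty$ is present. Since $u_\infty$ is absorbing, $j^*\le j$. Hence Assumption 2.1 holds.

**Lemma 4.3.** *For the chain started at $u_{k_0}$, almost surely $\limsup_n(nj-S_n)/\psi(n)\ge1$.*

*Proof.* Let $G_k$ and $G_k'$ be the numbers of stages spent at $u_k$ and $v_k$. These are independent geometric variables with means $1/q_k$ and $L_k$. Put

$$\Theta_k:=\sum_{k_0\le i<k}(G_i+G_i'),\qquad\Lambda_k:=\sum_{k_0\le i<k}w_iG_i'.$$

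Thus $\Theta_k$ is the time of arrival at $u_k$. By (13) we have $1/q_i=o(t_i)$, and $L_i=o(e^i)=o(t_i)$. The geometric growth in (12) then gives $E\Theta_k=o(t_k)$. Similarly $E\Lambda_k=o(e^k)$.

Fix $\eta\in(0,1/2)$, put $n_k:=\lfloor(1-\eta)t_k\rfloor$, and define

$$E_k:=\{G_k\ge n_k\},\qquad F_k:=\{\Theta_k\le\eta t_k,\ \Lambda_k\le\eta e^k\}.$$

Markov's inequality gives $P(F_k)\to1$. Moreover,

$$P(E_k)=(1-q_k)^{n_k-1}=k^{-(1-\eta)+o(1)},$$

which is not summable. By Lemma 4.2, $E_k\cap F_k$ occurs infinitely often, almost surely. On this event the time $n:=\Theta_k+n_k$ is at most $t_k$. Hence $\psi(n)\le e^k$, while

$$nj-S_n\ge r_kn_k-\Lambda_k\ge(1-2\eta)e^k-r_k.$$

Letting $\eta\to0$ along a sequence proves the lemma. ∎

*Proof of Theorem* 3.3(b). Take $\psi$ from (5). We choose the parameters so that the chain has the given profile.

Part 1. *The expensive periods.* Write $b(\alpha):=M(\alpha)-j$ and $T(\alpha):=1/(1-\alpha)$. Both functions are nondecreasing, and $H=bT$. Put

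$$N_k:=\frac{e^k}{\log k},\qquad T_k:=\sup_{\alpha\in I}\Big[T(\alpha)\wedge\frac{N_k}{b(\alpha)}\Big],\qquad w_k:=\frac{N_k}{T_k},\qquad L_k:=T_k\sqrt{\log k}.$$

For every $\alpha\in I$,

$$T(\alpha)\wedge\frac{N_k}{b(\alpha)}\le T_k\le\max\Big\{T(\alpha),\frac{N_k}{b(\alpha)}\Big\}.\tag{14}$$

For the right inequality, use $T(\alpha')\le T(\alpha)$ when $\alpha'\le\alpha$, and $b(\alpha')\ge b(\alpha)$ when $\alpha'\ge\alpha$.

The left inequality in (14) shows that $T_k\to\infty$. The right one gives $w_k\ge(N_k/T(\alpha))\wedge b(\alpha)$, so $\liminf w_k\ge w:=\sup b$. If $w<\infty$, then $T_k\ge N_k/w$, that is, $w_k\le w$. In both cases $w_k\to w$. Also $w_kL_k=e^k/\sqrt{\log k}$. So the conditions on $w_k$ and $L_k$ in (13) hold.

We have $w_kT_k=N_k$ and $b(\alpha)T(\alpha)=H(\alpha)$. By (14), the two mixed products $b(\alpha)T_k$ and $w_kT(\alpha)$ are at least $N_k\wedge H(\alpha)$. Therefore

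$$[w_k\wedge b(\alpha)]\,[T_k\wedge T(\alpha)]\ge N_k\wedge H(\alpha).\tag{15}$$

Part 2. *The cheap periods.* We claim that

$$r_k-d(\alpha)\le\frac{\log k}{t_k}\,[N_k\wedge H(\alpha)]\qquad\forall\alpha\in I.\tag{16}$$

If $H(\alpha)\ge N_k$, the right side equals $r_k$. If $H(\alpha)<N_k$, then $\operatorname{LL}H(\alpha)\le\log k$, and (5) gives

$$t_kr_k=\psi(t_k)\le t_kd(\alpha)+H(\alpha)\log k.$$

This proves (16). Now let $\underline\alpha_k:=\inf\{\alpha\in I:d(\alpha)<r_k\}$. The set is nonempty because $d\to0$. Since $d$ is positive and nonincreasing and $r_k\to0$, we have $\underline\alpha_k\to1$. Hence

$$q_k:=\frac{1+(\log k)^{-1/2}}{\underline\alpha_k}\cdot\frac{\log k}{t_k}$$

satisfies (13).

Part 3. *Verification.* Fix $\alpha\in I$. Put

$$h(v_k):=\frac{w_k\wedge b(\alpha)+d(\alpha)}{1-\alpha+\alpha/L_k}\qquad(k_0\le k<\infty),$$

and $h:=0$ at all other states. Then $0\le h\le B(\alpha)$. Inequality (11) is an equality at each $v_k$, and it holds at the absorbing states because their costs are at least $j$. At $u_k$ it reads

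$$\alpha q_kh(v_k)\ge r_k-d(\alpha).\tag{17}$$

This is trivial unless $d(\alpha)<r_k$, in which case $\alpha\ge\underline\alpha_k$. The denominator of $h(v_k)$ is at most

$$\frac1{T(\alpha)}+\frac1{L_k}\le\frac{1+(\log k)^{-1/2}}{T_k\wedge T(\alpha)}.$$

So (15) gives $\alpha q_kh(v_k)\ge(\log k/t_k)[N_k\wedge H(\alpha)]$, and (17) follows from (16).

By Lemma 4.1 the chain has the profile. Lemma 4.3 and Theorem 3.3(a) show that $\limsup D_n/\psi(n)=1$ almost surely from $u_{k_0}$. If $M$ is constant, then $w_k\le w=M-j$, so $\mathbf X$ is compact and $C\le M$. ∎

**Example C.** We use the chain of Example B again, with each expensive period compressed into one stage.

*Proof of Theorem* 3.6. Put $g(0):=0$ and $g(n):=\sqrt{n(\phi(n)+1)}$ for $n\ge1$. Then $g(n)=o(n)$, $g(n)\to\infty$ and $g(n)/\phi(n)\to\infty$. The function

$$\psi(t):=\inf_{r>0}\Big[rt+\sup_{n\ge0}(g(n)-rn)\Big]$$

satisfies (6), and $\psi(n)\ge g(n)$. In Example B take

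$$q_k:=\frac{\log k}{t_k},\qquad L_k:=1,\qquad w_k:=\frac{2e^k}{\log k}.$$

Then (13) holds with $w=\infty$, and $q_kw_k=2r_k$. Consequently, for every $x$ and $t$,

$$E_x(C(x_{t+1})-j)^+\ge2E_x(C(x_t)-j)^-.$$

The negative parts are bounded, so summation gives $E_x\sum_t\alpha^t(C(x_t)-j)\ge0$ for $\alpha\ge1/2$. Equality holds at $u_\infty$. Thus $(1-\alpha)m_\alpha=j$ for these $\alpha$, and $j^*=j$ by (2). Lemma 4.3 completes the proof. ∎

**Example D.** The last example is a renewal model. Let $\beta,K,j,b$ be as in Theorem 3.5, and put

$$U(\alpha):=\frac{b(1-\alpha)^{-1}+K(1-\alpha)^{\beta-1}}{b+K}=\sum_{n\ge0}\frac{b+K\prod_{i=1}^n(1-\beta/i)}{b+K}\,\alpha^n.$$

The coefficients are positive and the first one is $1$. They form a log-convex sequence, being the sum of two such sequences. Kaluza's theorem (1928) states that for any power series with these three properties, $1-1/U$ has nonnegative coefficients. Here these sum to $1$, because $U(\alpha)\to\infty$ as $\alpha\to1$. Hence there is a positive integer random variable $\tau$ with

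$$E\alpha^\tau=1-\frac{(b+K)(1-\alpha)}{b+K(1-\alpha)^\beta},\qquad\bar\tau:=E\tau=\frac{b+K}b.\tag{18}$$

Let $\mathbf X$ be the one-point compactification $\{0,1,\dots,\infty\}$. At finite states the only action is $0$. From $0$ the next state is distributed as $\tau-1$, and from a finite $x\ge1$ it is $x-1$. At $\infty$ there are two actions: action $0$ stays at $\infty$, and action $1$ leads to $0$. The cost is $j-K$ at state $0$ and $j+b$ elsewhere. Let $f$ be the policy that uses action $1$ at $\infty$.

*Proof of Theorem* 3.5. The set $\mathbf K$ is compact, the pair $(\infty,1)$ is isolated in it, and $C$ and $Q$ are continuous. So Assumption 2.1 holds.

Starting from $0$, the expected discounted number of visits to $0$ is $1/(1-E\alpha^\tau)=U(\alpha)$. The discounted cost is therefore

$$\frac{j+b}{1-\alpha}-(b+K)U(\alpha)=\frac{j-K(1-\alpha)^\beta}{1-\alpha}.$$

From any other state the maximal cost is paid until $0$ is reached. This proves (9), and $j^*=j$ follows from (2).

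Under $f$, state $0$ is reached from every state and has mean return time $\bar\tau$. Thus $f$ is positive Harris recurrent, and $S_n/n\to j+b-(b+K)/\bar\tau=j$ almost surely for every initial distribution. So $f$ is SPAC-optimal.

The model has the profile (7) with $\rho=0$. By Theorem 3.3(a) and (8), it remains to show that $\limsup D_n/\psi(n)\ge1$ under $f$.

Let $\tau_1,\tau_2,\dots$ be the times between successive visits to $0$. The saving over the $i$th cycle is $\zeta_i:=b+K-b\tau_i$. These variables are independent, identically distributed and centered. Put $\Sigma_m:=\zeta_1+\dots+\zeta_m$. Expanding (18) at $\alpha=e^{-\lambda b}$ and using $\beta<1$, we obtain

$$\log Ee^{\lambda\zeta_1}\sim\bar\tau Kb^\beta\lambda^{1+\beta}\qquad(\lambda\downarrow0).\tag{19}$$

Put $g_m:=\psi(\bar\tau m)$, $\ell_m:=\operatorname{LL}m$ and $c:=\beta^\beta/(1+\beta)^{1+\beta}$. By (8) and (19),

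$$\ell_m^{-1}\log E\exp(s\ell_m\Sigma_m/g_m)\to cs^{1+\beta}\qquad\forall s>0.\tag{20}$$

We use Cramér's change of measure. Fix $y\in(0,1)$ and let $s:=(1+1/\beta)y^{1/\beta}$. At this point the derivative of $cs^{1+\beta}$ equals $y$, and $sy-cs^{1+\beta}=y^{1+1/\beta}$. Let $\widetilde P_m$ be the probability measure with density proportional to $\exp(s\ell_m\Sigma_m/g_m)$. For $\eta>0$ and sufficiently small $z>0$, Markov's inequality and (20) give

$$\widetilde P_m[\Sigma_m/g_m\ge y+\eta]\le\exp\big\{\ell_m\big[c(s+z)^{1+\beta}-cs^{1+\beta}-z(y+\eta)+o(1)\big]\big\}\to0.$$

The lower tail is handled in the same way, with $s-z$. Thus $\widetilde P_m[|\Sigma_m/g_m-y|<\eta]\to1$. Undoing the change of measure on this event yields

$$P[\Sigma_m>(y-\eta)g_m]\ge\exp\big\{-\ell_m\big[y^{1+1/\beta}+s\eta+o(1)\big]\big\}.\tag{21}$$

Take $\eta$ so small that $y^{1+1/\beta}+s\eta<1$. With $m(k):=k!-(k-1)!$, define

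$$E_k:=\{\Sigma_{k!}-\Sigma_{(k-1)!}>(y-\eta)g_{m(k)}\},\qquad F_k:=\{\Sigma_{(k-1)!}\ge-\eta g_{k!}\}.$$

Since $\ell_{m(k)}\sim\log k$, (21) gives $\sum P(E_k)=\infty$. Taking $\lambda=m^{-1/(1+\beta)}$ in (19), we also get

$$E|\Sigma_m|=2E\Sigma_m^+\le2\lambda^{-1}Ee^{\lambda\Sigma_m}=O(m^{1/(1+\beta)})=o(g_m),$$

so $P(F_k)\to1$. As $g_{m(k)}\sim g_{k!}$, Lemma 4.2 shows that $\limsup\Sigma_m/g_m\ge y-2\eta$ almost surely. Letting $\eta\to0$ and then $y\to1$ gives $\limsup\Sigma_m/g_m\ge1$.

Almost surely, the $m$th cycle ends at a time $n\sim\bar\tau m$. At that time $\psi(n)\sim g_m$ by (8), and $D_n-\Sigma_m$ is a finite random variable that does not depend on $m$. The result follows. ∎

## 5. Proof of Proposition 3.2 and Theorems 3.3(a) and 3.7(a)

For a probability measure $\gamma$ on $\mathbf K$, let $\widehat\gamma$ be its marginal on $\mathbf X$, and put $\gamma Q:=\int Q(\cdot\,|\,x,a)\,\gamma(d(x,a))$. The first lemma is the usual description of discounted occupation measures [Hernández-Lerma and Lasserre (1996), Section 6.3].

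**Lemma 5.1.** *Let $\alpha\in(0,1)$, and suppose that $\widehat\gamma\ge\alpha\gamma Q$. Then $\int C\,d\gamma\ge(1-\alpha)m_\alpha$, and $\int(C\wedge M)\,d\gamma\ge(1-\alpha)m_\alpha(M)$ for every $M>0$.*

*Proof.* The measure $\nu:=(\widehat\gamma-\alpha\gamma Q)/(1-\alpha)$ is a probability measure. Write $\gamma(d(x,a))=\widehat\gamma(dx)\varphi(da\,|\,x)$. On the $\widehat\gamma$-null set where $\varphi(A(x)\,|\,x)<1$, replace $\varphi$ by the first decision rule of some policy. Then $\varphi$ is a randomized stationary policy.

Let $Q_\varphi$ be its transition kernel. Iterating $\widehat\gamma=(1-\alpha)\nu+\alpha\widehat\gamma Q_\varphi$ gives $\widehat\gamma=(1-\alpha)\sum_t\alpha^t\nu Q_\varphi^t$. Hence $\gamma=(1-\alpha)\sum_t\alpha^tP_\nu^\varphi[(x_t,a_t)\in\cdot\,]$, and both inequalities follow. ∎

*Proof of Proposition* 3.2. We first show that $m_\alpha(M)\uparrow m_\alpha$ as $M\to\infty$. Put $\ell:=\lim_{k\to\infty}(1-\alpha)m_\alpha(k)$, so that $\ell\le(1-\alpha)m_\alpha\le j^*$. Choose normalized discounted occupation measures $\gamma_k$ with $\int(C\wedge k)\,d\gamma_k\le\ell+1/k$. They satisfy $\widehat\gamma_k\ge\alpha\gamma_kQ$ and, for large $n$,

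$$\gamma_k(\mathbf K\setminus\mathbf K_n)\le\frac{\ell+1}{k\wedge c_n}.$$

Each single $\gamma_k$ is tight because $\mathbf K_n\uparrow\mathbf K$, so this bound makes the whole sequence tight. By Prokhorov's theorem, a subsequence converges weakly to a probability measure $\gamma$ on $\mathbf K$.

Lower semicontinuity gives $\int(C\wedge M)\,d\gamma\le\ell$ for each $M$, hence $\int C\,d\gamma\le\ell$. Weak continuity of $Q$ gives $\int u\,d\widehat\gamma\ge\alpha\int u\,d(\gamma Q)$ for all bounded continuous $u\ge0$, hence $\widehat\gamma\ge\alpha\gamma Q$. By Lemma 5.1, $(1-\alpha)m_\alpha\le\ell$, as required.

Now let $I$ consist of a sequence $\alpha_1<\alpha_2<\dots$ in $(0,1)$ tending to $1$. Choose increasing numbers $M(\alpha_i)>j^*$ with $m_{\alpha_i}(M(\alpha_i))\ge m_{\alpha_i}-1/i$, and put

$$d(\alpha_i):=\sup_{k\ge i}\,[\,j^*-(1-\alpha_k)m_{\alpha_k}+1/k\,].$$

By Theorem 2.2, $(j^*,I,M,d)$ is a profile, and (4) holds. ∎

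In the rest of this section we fix a model with the profile $(j,I,M,d)$, a policy $\delta$ and an initial distribution $\nu$. We write $P$ and $E$ for $P_\nu^\delta$ and $E_\nu^\delta$.

**Lemma 5.2.** *Let $\alpha\in I$, and define*

$$\xi_t:=j-d(\alpha)-[C(x_t,a_t)\wedge M(\alpha)],\qquad W_t:=E\Big[\sum_{s\ge0}\alpha^s\xi_{t+s}\,\Big|\,\mathcal F_t\Big].$$

*Then $\xi_t\ge-(1-\alpha)B(\alpha)$, and $-B(\alpha)\le W_t\le0$ almost surely.*

*Proof.* The two lower bounds follow from the definition of $B$. Let $G\in\mathcal F_t$ have positive probability, and put

$$\gamma:=(1-\alpha)\sum_{s\ge0}\alpha^sP[(x_{t+s},a_{t+s})\in\cdot\mid G].$$

Since $G\in\mathcal F_{t+s}$ for all $s\ge0$, we have $\widehat\gamma=(1-\alpha)P[x_t\in\cdot\mid G]+\alpha\gamma Q$. Lemma 5.1 and (4) give $\int(C\wedge M(\alpha))\,d\gamma\ge j-d(\alpha)$, that is, $E[W_t\mid G]\le0$. As $G$ is arbitrary, $W_t\le0$ almost surely. ∎

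Both pathwise bounds come from the next inequality.

**Lemma 5.3.** *In the notation of Lemma* 5.2, *let $\theta\in(0,1)$ and $\lambda:=\theta/(\alpha B(\alpha))$. Then $1-\lambda\xi_t>0$ almost surely, and for every $z>0$,*

$$P\Big[\prod_{t=0}^{n-1}(1-\lambda\xi_t)\le z\text{ for some }n\Big]\le\frac z{1-\theta}.\tag{22}$$

*Proof.* Put $Y_t:=1+\alpha\lambda W_t$. By Lemma 5.2, $1-\theta\le Y_t\le1$. From $W_t=\xi_t+\alpha E[W_{t+1}\,|\,\mathcal F_t]$ we get

$$E[Y_{t+1}\,|\,\mathcal F_t]=1-\lambda\xi_t+\lambda W_t.$$

On the other hand,

$$Y_t(1-\lambda\xi_t)=1-\lambda\xi_t+\alpha(1-\lambda\xi_t)\,\lambda W_t.$$

Lemma 5.2 gives $\alpha(1-\lambda\xi_t)\le\alpha+\theta(1-\alpha)\le1$ and $W_t\le0$. Therefore

$$0<E[Y_{t+1}\,|\,\mathcal F_t]\le Y_t(1-\lambda\xi_t).$$

It follows that $1-\lambda\xi_t>0$, and that $Z_n:=Y_n\prod_{t<n}(1-\lambda\xi_t)^{-1}$ is a positive supermartingale with $Z_0\le1$. On the event in (22), $Z_n\ge(1-\theta)/z$ for some $n$. The maximal inequality for positive supermartingales now gives (22). ∎

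Observe that truncation can only lower the cost, so

$$\sum_{t=0}^{n-1}\xi_t\ge D_n-nd(\alpha).\tag{23}$$

*Proof of Theorem* 3.7(a). Take $\alpha\in I$ with $d(\alpha)<\varepsilon$, and $\theta\in(0,1)$. Put $q:=1-\lambda(\varepsilon-d(\alpha))<1$. If $D_n\ge n\varepsilon$, then by (23) the positive numbers $1-\lambda\xi_t$, $t<n$, have arithmetic mean at most $q$. If $q\le0$, this has probability zero. If $q>0$, their product is at most $q^n$. In both cases (22) gives

$$P[D_n\ge n\varepsilon\text{ for some }n\ge N]\le\frac{(q^+)^N}{1-\theta}.$$

The right side does not depend on $\delta$ or $\nu$. Take $N$th roots, let $N\to\infty$ and then $\theta\to1$, and optimize over $\alpha$. ∎

*Proof of Theorem* 3.3(a). Let $x>1$ and $\theta:=1-1/x$. If $D_n\ge nd(\alpha)+xB(\alpha)$, then (23) and the inequality $1-u\le e^{-u}$ show that the product in (22) is at most $e^{-\theta x}$. Hence

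$$P[D_n\ge nd(\alpha)+xB(\alpha)\text{ for some }n]\le xe^{1-x}\qquad\forall\alpha\in I,\ x>1.\tag{24}$$

Fix $c>1$ and put $I_i:=\{\alpha\in I:c^{i-1}<H(\alpha)\le c^i\}$. We consider only those $i\ge3$ for which $I_i$ is nonempty. On any subset of $I$ where $H$ is bounded, $\alpha$ stays away from $1$, and so $d$ is bounded below by a positive constant. We can therefore choose $\alpha_i\in I_i$ with $d(\alpha_i)\le c\inf_{I_i}d$. Since $H(\alpha_i)\to\infty$, we have $\alpha_i\to1$, and hence $B(\alpha_i)\le c^{i+1}$ for large $i$.

Apply (24) with $\alpha=\alpha_i$ and $x=c\log i$. The resulting bounds are summable in $i$. By the Borel–Cantelli lemma, almost surely there is an $i_0$ such that

$$D_n\le nd(\alpha_i)+c^{i+2}\log i\qquad\forall n\ge1,\ i\ge i_0.$$

Enlarge $i_0$ so that $\log i\le c\operatorname{LL}(c^{i-1})$ for $i\ge i_0$. Then

$$D_n\le c^4[\,nd(\alpha)+H(\alpha)\operatorname{LL}H(\alpha)\,]$$

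for all $n$ and all $\alpha\in I$ with $H(\alpha)>c^{i_0-1}$.

For the remaining $\alpha$, the value $d(\alpha)$ is bounded below by a positive constant. Since $\psi(n)=o(n)$, they do not affect the infimum in (5) when $n$ is large. Thus $D_n\le c^4\psi(n)$ for all large $n$, almost surely. Let $c\downarrow1$ along a sequence. ∎

## 6. Proof of Theorem 3.8

Put $I_0:=I\cup\{0\}$, $d(0):=j$, $s_0(0):=b+j$ and $0^0:=1$, and extend the recursion for $s_k$ in (10) to $\alpha=0$. Then $e_k=\inf_{I_0}[d(\alpha)+\alpha s_{k-1}(\alpha)]$. For $k\ge1$ this gives $s_k\ge0$, $\inf_{I_0}s_k=0$ and $0\le e_k\le j$. Solving the recursion yields

$$s_k(\alpha)=\frac{d(\alpha)+b\alpha^k}{1-\alpha}-\sum_{i=1}^k\alpha^{k-i}e_i.\tag{25}$$

Call a finite or infinite real sequence $y_1,y_2,\dots$ *feasible* if, for each of its indices $k$,

$$\sum_{i=1}^k\alpha^{k-i}y_i\le\frac{d(\alpha)+b\alpha^k}{1-\alpha}\qquad\forall\alpha\in I_0.\tag{26}$$

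For $\alpha=0$ this says that $y_k\le j$. By (25), $\{e_k\}$ is feasible.

**Lemma 6.1.** (a) *Every feasible sequence satisfies $y_1+\dots+y_k\le e_1+\dots+e_k$ for each of its indices $k$.*

(b) *The sequence $\{e_k\}$ is nonincreasing and tends to $0$. Moreover,*

$$e_k\le\frac{d(\alpha)+b\alpha^k}{1-\alpha^k}\qquad\forall\alpha\in I.\tag{27}$$

*Proof.* (a) Put $\Gamma_k:=\sum_{i\le k}(y_i-e_i)$. Summation by parts, (25) and (26) give

$$\Gamma_k-(1-\alpha)\sum_{i=1}^{k-1}\alpha^{k-1-i}\Gamma_i=\sum_{i=1}^k\alpha^{k-i}(y_i-e_i)\le s_k(\alpha).$$

If $\Gamma_i\le0$ for all $i<k$, it follows that $\Gamma_k\le\inf_{I_0}s_k=0$. Induction proves (a).

(b) By (10), $d(\alpha)\le e_k+s_k(\alpha)$. Hence $e_{k+1}\le d(\alpha)+\alpha s_k(\alpha)\le e_k+2s_k(\alpha)$ for all $\alpha\in I_0$, and so $e_{k+1}\le e_k$. Inserting $e_i\ge e_k$ in (25) gives (27). Thus $\lim e_k\le d(\alpha)$ for each $\alpha\in I$, and the limit is $0$. ∎

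*Proof of Theorem* 3.8. (a) Fix $\delta$, $\nu$ and $n$, and put

$$y_i:=j-E_\nu^\delta[C(x_{n-i},a_{n-i})\wedge M],\qquad1\le i\le n.$$

Clearly $y_i\le j$. For $\alpha\in I$ and $1\le k\le n$, taking expectations in Lemma 5.2 at $t=n-k$ gives

$$\sum_{s\ge0}\alpha^s\big(j-E_\nu^\delta[C(x_{t+s},a_{t+s})\wedge M]\big)\le\frac{d(\alpha)}{1-\alpha}.$$

The terms with $s<k$ equal $\alpha^sy_{k-s}$, and each later term is at least $-b\alpha^s$. So $y_1,\dots,y_n$ is feasible. Lemma 6.1(a) then gives

$$nj-E_\nu^\delta S_n\le y_1+\dots+y_n\le e_1+\dots+e_n.$$

For equality, take the compact space $\mathbf X=\{0,1,\dots,\infty\}$. Let $0$ and $\infty$ be absorbing, and let every other state $k$ lead to $k-1$. Put $C(0):=M$, $C(\infty):=j$ and $C(k):=j-e_k$. By Lemma 6.1(b), $C$ is continuous, and $0\le C\le M$. The transition law is continuous as well.

Let $h(k):=s_k(\alpha)$ for finite $k$, and $h(\infty):=0$. By (25), $0\le h\le B(\alpha)$, and by (10), $h$ satisfies (11). Lemma 4.1 shows that the model has the profile. Started at state $n$, it has $D_n=e_1+\dots+e_n$.

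(b) Put $\bar e_k:=K(\beta\log k/k)^\beta$. Taking $1-\alpha=\beta\log k/k$ in (27), so that $\alpha^k\le k^{-\beta}$, we get $e_k\le(1+o(1))\bar e_k$. This proves boundedness for $\beta>1$.

Let $\beta\le1$. The sums $R_n:=\bar e_1+\dots+\bar e_n$ have the asymptotic behavior stated in the theorem. It therefore remains to show that $\liminf(e_1+\dots+e_n)/R_n\ge1$.

Fix $c\in(0,1)$, and choose $\theta,\eta\in(0,1)$ with $c(1-\eta)^{-\beta}<\theta^\beta$. Put $y_k:=c\bar e_k$ for $k\ge k_1$ and $y_k:=0$ for $k<k_1$. We claim that $\{y_k\}$ is feasible if $k_1$ is large. The condition $y_k\le j$ is then clear, as is (26) for $k<k_1$. Writing $p:=1-\alpha$, we must check that

$$p\sum_{i=1}^k\alpha^{k-i}y_i\le Kp^\beta+b\alpha^k\qquad\forall p\in(0,1),\ k\ge k_1.\tag{28}$$

Let $p_k:=\theta\beta\log k/k$, and note that $p_kR_k=O(k^{-\beta}(\log k)^3)$. The estimates below do not depend on $k_1$.

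Suppose that $p\le p_k$. The left side of (28) is at most $p_kR_k$. The right side is at least $b(1-p_k)^k\sim bk^{-\theta\beta}$. So (28) holds for large $k$.

Suppose that $p>p_k$. The terms with $i>(1-\eta)k$ contribute at most $c(1-\eta)^{-\beta}\bar e_k$. The other terms contribute at most $pe^{-\eta kp}R_k$. For large $k$, this expression is decreasing in $p\ge p_k$, so it is at most

$$k^{-\eta\theta\beta}p_kR_k=o(\bar e_k).$$

The right side of (28) is at least $Kp_k^\beta=\theta^\beta\bar e_k$. By the choice of $\theta$ and $\eta$, (28) again holds for large $k$.

This proves the claim. Lemma 6.1(a) gives $e_1+\dots+e_n\ge cR_n-O(1)$. Since $R_n\to\infty$ and $c<1$ is arbitrary, the proof is complete. ∎
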